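\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions}{Assumptions}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{Dynamic Causal Effects from the Calm after Extremes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme events can reveal whether one time series causes another when confounders are hidden. We show that they can also reveal the outcome of entire treatment policies. We consider a cause with GARCH-type volatility inside a nonlinear system whose hidden state may confound the cause, mediate its effect and react to its past. We prove that an extreme followed by a long calm stretch is, in the limit, a sequentially randomized experiment. The law of the response under bounded static or adaptive policies is therefore an explicit functional of the observed stationary law. No instrument, proxy or separability is needed. All innovations may be Gaussian, and hidden shocks with infinite mean are also allowed. The main requirement is that volatility outlast the rest of the system: it decays by a factor $\rho$ per step, the rest recovers from extremes by a factor $\lambda$, and we need $\lambda<\rho$. This threshold is sharp. For a Lipschitz class with bounded confounding, we also show that the minimax risk of estimating an impulse response from $n$ observations is $\exp\{-(\frac23+o(1))\sqrt{2\log(\rho/\lambda)\log n}\}$.
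\end{abstract}

\section{Introduction}

Granger causality \citep{Granger} describes prediction. It supports statements about interventions only when the relevant variables are observed. \citet{BP} showed that extremes relax this requirement: under suitable tail assumptions, an extreme in $X_t$ forces an extreme in $Y_{t+1}$ exactly when $\mathbf X$ causes $\mathbf Y$, even if a confounder is hidden. They conclude by asking whether extremes are useful beyond causal discovery, for instance to quantify the effect of $X_t$ on $Y_{t+p}$, and what can be said in the Kesten--Goldie regime of GARCH models.

We study a demanding form of the first question in that regime. Suppose that $\mathbf X$ is set by a policy over many steps, at ordinary values, and possibly in response to $\mathbf Y$. What is the resulting law of $\mathbf Y$? The classical answer is the g-formula \citep{Robins86}, which requires every time-varying confounder to be measured. Here none is measured, and the confounders may themselves be affected by earlier values of $\mathbf X$.

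Our answer uses episodes in which an extreme is followed by a long run of ordinary values. Two things happen during such a run:
\begin{itemize}
\item the volatility of $\mathbf X$ is still huge, so an ordinary value of $X_t$ is almost uniformly distributed, whatever the hidden state;
\item the rest of the system sees only ordinary values of $\mathbf X$, so it recovers from the extreme and from whatever caused it.
\end{itemize}
If recovery is complete before the volatility has decayed, the end of the run is a randomized trial on a system in equilibrium.

Theorem~\ref{thm:id} turns this observation into an identification formula. The difficulty is that these episodes are very rare, so conditioning on them could select very unusual hidden states. Theorem~\ref{thm:no} shows that when recovery is slower than the decay of volatility, the effects cannot in general be identified by any method. Theorem~\ref{thm:rate} determines the exact exponent of the minimax risk. It is attained by an estimator that averages over such episodes only.

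\subsection{Existing literature and notation}

The causal tail coefficient was introduced by \citet{Gnecco} and extended to time series by \citet{BPP} and \citet{BP}. \citet{LS} treat linear models with unequal tail indices and confounders. These works infer the existence and direction of effects. \citet{EGR} describe interventions at extreme levels. The closest work on the size of confounded effects is that of \citet{BT}, whose main results identify the slope of a linear effect by making confounding negligible relative to an extreme treatment. \citet{WM} identify a response curve from extreme quantiles when the outcome error is additive and light-tailed. Both papers concern a treatment applied once to independent units. We allow nonseparable mechanisms and identify joint laws under treatment sequences.

For time series with hidden components, \citet{Geiger} identify linear non-Gaussian autoregressions, and \citet{Thams} use instruments for linear effects. Policy values under hidden confounding can be identified from proxies under rank or completeness conditions \citep{Miao,Tennenholtz}. We need no such condition.

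Changing variance is a known source of identification in linear models \citep{SF,Rigobon}; see \citet{Zou} for its use in causal discovery. \citet{KPM} show that the usual methods of this type are highly sensitive to nonlinearity. Our result is a nonparametric counterpart of those methods. It also draws on identification at infinity \citep{Heckman}, on the diverging variance ratio in the event studies of \citet{CM}, on local randomization by noise \citep{Lee}, and on inverse probability weighting \citep{RHB}. In our setting, however, volatility is a function of past treatments. It is thus confounded, and the values that raise it also affect the outcome, so it is not a valid instrument.

Section~\ref{sec:model} defines the model and the causal quantities. Section~\ref{sec:id} treats identification and Section~\ref{sec:est} estimation. All proofs are in the Supplement. We write $\E[\xi;A]=\E[\xi\mathbf 1_A]$, and $\vee,\wedge$ for maximum and minimum. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such constants.

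\section{From structural causality to experiments on a hidden system}\label{sec:model}

\subsection{Structural model}

Let $(X_t,Y_t,S_t)_{t\in\mathbb Z}$ be strictly stationary, and let $\F_t$ be generated by its values up to time $t$. We observe the real-valued cause $X_t$ and the response vector $Y_t$. The state $S_t$ of the rest of the system is hidden and takes values in a standard Borel space. The structural equations are
\begin{equation}\label{model}
X_t=\mu_t+\sigma_t\varepsilon_t,\qquad
S_t=h_S(S_{t-1},X_t,\eta_t),\qquad
Y_t=h_Y(S_{t-1},X_t,\eta_t).
\end{equation}
Here $h_S,h_Y$ are unknown measurable functions, and $\mu_t$ and $\sigma_t>0$ are $\F_{t-1}$-measurable. The laws of $\varepsilon_t$ and $\eta_t$ do not depend on $t$, and $\varepsilon_t,\eta_t,\F_{t-1}$ are mutually independent. Confounding enters through $\mu_t$ and $\sigma_t$. Lagged effects are included by storing past values in $S_t$.

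The observable part of the volatility is a fixed function $V_t\in[0,\infty)$ of $(X_{t-j},Y_{t-j})_{j\ge0}$. We require, for some $b\in(0,1)$, that
\begin{equation}\label{vol}
V_t^2\ge bV_{t-1}^2+X_t^2,\qquad\text{and we put }\rho:=\sqrt b.
\end{equation}
The main example is the GARCH(1,1) filter \citep{Bollerslev},
\begin{equation}\label{garch}
V_t^2=\sum_{j\ge0}b^jX_{t-j}^2,
\end{equation}
where the usual coefficient of $X_t^2$ has been absorbed into the scale of $\varepsilon_t$. Inequality \eqref{vol} also allows higher orders, leverage terms and spillovers from $\mathbf Y$.

\begin{assumptions}
There are $r>0$, $\lambda\in(0,1)$ and a finite measurable function $U\ge1$ on the state space such that, with $U_t:=U(S_t)$:
\begin{itemize}
\item[(C1)] $\varepsilon_t$ has a symmetric, bounded, strictly positive density $\varphi$ that is non-increasing on $[0,\infty)$ and satisfies $\varphi(0)-\varphi(x)\le C|x|$;
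\item[(C2)] $\sigma_t\ge V_{t-1}$ and $|\mu_t|+\sigma_t-V_{t-1}\le CU_{t-1}$;
\item[(C3)] $\E\,U(h_S(s,x,\eta_t))^r\le\lambda^rU(s)^r+C(1+|x|^r)$ for all $s,x$.
\end{itemize}
\end{assumptions}

Gaussian, Laplace and Student densities satisfy (C1). The function $U$ measures the size of the hidden state, and (C2) lets that state shift the mean and raise the volatility of $X_t$ in proportion to its size. In (C3), $\lambda$ is the rate at which the state returns from extreme values. It does not restrict how slowly the state mixes once it has returned.

\subsection{Experiments and their values}

An intervention replaces the first equation in \eqref{model} and keeps the other two. We call the imposed values of $X_t$ doses.

\begin{definition}[Experiment]\label{def:exp}
An experiment of length $L\ge1$ consists of a baseline density $\pi_0$, policy densities $\pi_1,\dots,\pi_L$, and a response $R\in[0,1]$. All densities are supported in one bounded interval. The density $\pi_j$ may depend on the values of $(X,Y)$ in the preceding $j-1$ policy steps, and $R$ is a measurable function of their values in all $L$ policy steps.

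Start the system in state $s$, give $m$ independent doses from $\pi_0$, and then run the policy. Let $\psi_m(s)$ be the expectation of $R$. The experiment is \emph{stable} with \emph{value} $\psi$ if $\psi_m(s)\to\psi$ as $m\to\infty$, uniformly on each set $\{s:U(s)\le K\}$.
\end{definition}

Stability says that the answer does not depend on the remote initial state. We call the baseline \emph{ergodic} if, under it, the law of $S_m$ converges in total variation to a fixed law, uniformly over initial states in each set $\{U\le K\}$. Every experiment with such a baseline is stable. By (C3), this holds if the baseline chain is irreducible and aperiodic and the sets $\{U\le K\}$ are small \citep[Chapter~16]{MT}.

\section{Identification under hidden confounders}\label{sec:id}

\subsection{The Kesten--Goldie index}

Define
\[
\alpha:=\inf\{\gamma>0:\E(b+\varepsilon_t^2)^{\gamma/2}>1\},
\]
which is finite because $\varepsilon_t$ is unbounded. For a stationary Gaussian GARCH(1,1) process without confounding, $\alpha$ is the tail index \citep{Kesten,Goldie}. Our last assumption is
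\begin{equation}\tag{C4}
\lambda^r<\rho^{\,r\vee\alpha}.
\end{equation}
It always implies $\lambda<\rho$, and it is equivalent to $\lambda<\rho$ when $r\ge\alpha$.

\begin{example}
Let $\mathbf Z$ be hidden and of any finite dimension. Suppose that $W_t=(Y_t,Z_t)$ follows a stochastic recurrence equation with feedback from the cause,
\[
W_t=\mathbf A_tW_{t-1}+\mathbf C_tX_{t-1}+\mathbf B_t,\qquad
\E\|\mathbf A_t\|^r<\lambda^r,\quad \E|\mathbf C_t|^r+\E|\mathbf B_t|^r<\infty.
\]
Let $\mu_t$ be linear in $(X_{t-1},W_{t-1})$, and let $\sigma_t^2=V_{t-1}^2+1+c|W_{t-1}|^2$. Then (C2) and (C3) hold with $S_t=(X_t,W_t)$ and $U(x,w)^r=1+C|x|^r+|w|^r$, for $C$ large. If $b=0.9$ and $\varepsilon_t\sim N(0,0.1)$, then $\alpha=2$. With $\lambda=0.5$, condition (C4) holds for every $r\ge0.16$. The hidden shocks may thus be far heavier-tailed than the cause would be on its own.
\end{example}

\subsection{Causal effects from the calm after an extreme}

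For $v\ge e$, let
\[
k(v):=\max\{k\ge0:\rho^kv\ge\log v\}.
\]
Volatility that starts at $v$ is still at least $\log v$ after $k(v)$ steps. On $\{V_0\ge e\}$, put $k=k(V_0)$ and regard the observed times $1,\dots,k$ as baseline steps and $k+1,\dots,k+L$ as policy steps. Thus $\tilde\pi_i:=\pi_0$ for $i\le k$ and $\tilde\pi_{k+i}:=\pi_i$ for $1\le i\le L$. The policy and $R$ are evaluated on the observations at the policy steps. Define the weights
\begin{equation}\label{weight}
\Omega_j:=\prod_{i=1}^{j}\frac{V_{i-1}\,\tilde\pi_i(X_i)}{\varphi(0)},\qquad j\le k+L.
\end{equation}
These are inverse probability weights in which the unobservable treatment density is replaced by $\varphi(0)/V_{i-1}$. They vanish unless $X_1,\dots,X_j$ all lie in a fixed bounded interval.

\begin{theorem}\label{thm:id}
Assume (C1)--(C4). The value of every stable experiment is
\begin{equation}\label{formula}
\psi=\lim_{u\to\infty}\frac{\E[\Omega_{k+L}\,R\mid V_0>u]}{\E[\Omega_{k+L}\mid V_0>u]}.
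\end{equation}
\end{theorem}

The right side does not involve $U$, $r$ or $\lambda$. The remaining parameters can be read from the observed law.

\begin{proposition}\label{prop:par}
Assume (C1)--(C4), and let $\varpi_t:=\PP(|X_{t+1}|\le\frac12\mid X_s,Y_s,\ s\le t)$. Then $\varphi(0)=\esssup V_0\varpi_0$. If \eqref{garch} holds, then $b$ is the largest $b'\in(0,1)$ for which $\varpi_0\,(\sum_{j\ge0}(b')^jX_{-j}^2)^{1/2}$ is essentially bounded.
\end{proposition}

\begin{corollary}\label{cor}
Among systems satisfying \eqref{garch} and (C1)--(C4), with all parameters unknown, the law of $(\mathbf X,\mathbf Y)$ determines the value of every stable experiment. After an ergodic baseline, it determines the joint law of $(X_j,Y_j)_{j\le L}$ under every policy of Definition~\ref{def:exp}. It also determines the law of $(Y_1,\dots,Y_L)$ under $\mathrm{do}(X_1=x_1,\dots,X_L=x_L)$ for Lebesgue-almost every $x\in\mathbb R^L$.
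\end{corollary}

The proofs are in Supplement~\ref{S:id}. The corollary covers all lags, interactions between doses, and effects that pass through hidden mediators. It includes bounded effects such as $\sin(X_t)$, which never produce an extreme response. It also includes causal discovery. Suppose that $\mathbf X$ acts only with a lag and that the equation for a real $Y_t$ satisfies Assumption~A1 of \citet{BP}: it is either constant in $X_{t-1}$ or tends to infinity with $X_{t-1}$. Let $F<1$ be a distribution function, take $R=F(Y_2)$, and draw the first dose uniformly from $[x,x+1]$. In the first case the value is a constant below one. In the second it tends to one as $x\to\infty$, by dominated convergence.

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:no}
Let $\varepsilon_t\sim N(0,a)$ with $\E\log(b+\varepsilon_t^2)<0$, and let $V_t$ be given by \eqref{garch}. Fix $\lambda\in(\rho,1)$, $r>0$ and a baseline $\pi_0$. There are two systems satisfying (C1)--(C3), with bounded $\mu_t$, $\sigma_t^2=1+V_{t-1}^2$ and every baseline ergodic, such that:
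\begin{itemize}
\item $(\mathbf X,\mathbf Y)$ has the same law in both, and $\mathbf Y$ is an i.i.d.\ Bernoulli$(\frac12)$ sequence independent of $\mathbf X$;
\item in the first, $\mathbf X$ has no effect on $\mathbf Y$;
\item in the second, after the baseline $\pi_0$, a uniform dose on $[0,1]$ gives $\E Y_1>\frac12$ and a uniform dose on $[-1,0]$ gives $\E Y_1<\frac12$.
\end{itemize}
\end{theorem}

The proof is in Supplement~\ref{S:no}. For Gaussian noise and $r\ge\alpha$, the effects are therefore identifiable over the class when $\lambda<\rho$, and they are not when $\lambda>\rho$.

\section{Estimation}\label{sec:est}

Uniform rates require a quantitative model class. Fix $a>0$ and $b\in(0,1)$ such that $\E\log(b+\varepsilon_t^2)<0$ for $\varepsilon_t\sim N(0,a)$. Fix also $\lambda\in(0,\rho)$ and $H\ge2$, and put $\Delta:=\log(\rho/\lambda)$.

Let $\mathcal P$ consist of the stationary systems \eqref{model}, \eqref{garch} with this noise, with $Y_t\in[0,1]$, and with
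\[
|\mu_t|\le H,\qquad 1\le\sigma_t^2-V_{t-1}^2\le H^2.
\]
The state space may be any complete separable metric space with a base point $s_*$. With $y(s,x):=\E h_Y(s,x,\eta_t)$, we require for all arguments that
\begin{gather*}
\dist(h_S(s,x,\eta),h_S(s',x',\eta))\le\lambda\dist(s,s')+|x-x'|,\qquad \dist(h_S(s_*,0,\eta),s_*)\le H,\\
|y(s,x)-y(s',x')|\le\dist(s,s')+|x-x'|.
\end{gather*}
No smoothness is imposed on $\mu_t$ or $\sigma_t$. Under zero doses, backward iteration gives a unique stationary state $S_t^\circ$, which lies within $H/(1-\lambda)$ of $s_*$. Our target is the mean response to a unit impulse from rest,
\[
\psi:=\E\,y(S_0^\circ,1).
\]

\begin{definition}\label{def:est}
For small $\delta>0$, put $k=\lceil\frac{3}{2\Delta}\log(1/\delta)\rceil$ and $v=\delta\lambda^{-k}$. Let $\tilde V_t^2=\sum_{j<t}b^jX_{t-j}^2$. A multiple $t\in[n/2,n-k]$ of $k^2$ is \emph{selected} if
\[
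v\le\tilde V_t\le2v,\qquad |X_{t+j}|\le v\lambda^j\quad(1\le j<k),\qquad |X_{t+k}-1|\le\delta.
\]
The estimator $\hat\psi_\delta$ is the average of $Y_{t+k}$ over the first $\lceil\delta^{-2}\rceil$ selected times, or $\frac12$ if there are fewer.
\end{definition}

\begin{theorem}\label{thm:rate}
With the infimum taken over all estimators based on $(X_t,Y_t)_{1\le t\le n}$,
\[
\inf_{\hat\psi}\,\sup_{\mathcal P}\,\E|\hat\psi-\psi|=\exp\Big\{-\big(\tfrac23+o(1)\big)\sqrt{2\Delta\log n}\Big\}.
\]
The exponent is attained by $\hat\psi_\delta$ for a suitable $\delta=\delta_n$.
\end{theorem}

The proof is in Supplement~\ref{S:rate}. The exponent vanishes as $\lambda\uparrow\rho$, in agreement with Theorem~\ref{thm:no}. The risk decays faster than every power of $1/\log n$ and more slowly than every power of $1/n$. The slow form is due to nonparametric infinite memory. Even without confounding, the risk is at least $\exp\{-(1+o(1))\sqrt{2\log(1/\lambda)\log n}\}$, as shown at the end of the Supplement. Hidden confounding thus changes only the constant in the exponent.

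\section{Conclusion}

A stationary series with sufficiently persistent volatility contains its own sequentially randomized experiments. They determine the effects of treatment policies in the presence of hidden confounders, mediators and feedback. We located the threshold in persistence and the optimal exponent of estimation.

The substantive assumptions are that $\mathbf X$ has a private noise scaled by its observable volatility, and that this volatility outlasts the effect of an extreme on the rest of the system. They exclude pure ARCH models, where $b=0$, and in general a direct effect of $V_t$ on the response. Our experiments control the cause from the baseline onwards, so the results do not cover a single intervention on an otherwise undisturbed history.

Some questions remain. What happens at $\lambda=\rho$? How far can (C4) be weakened when $r<\alpha$? Which restrictions on memory give rates fast enough for moderate sample sizes?

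\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bf SUPPLEMENT: PROOFS}\end{center}

\section{Auxiliary results}

In this section (C1)--(C3) hold and $\lambda<\rho$. Put
\[
\kappa:=(\lambda/\rho)^r<1,\qquad Q_t:=U_t/V_t.
\]
Note that $V_t\ge|X_t|>0$ almost surely, and that $V_t$ is unbounded. Constants may depend on the system and the experiment, but not on $u$ or on the realized past.

\begin{lemma}\label{L:prod}
Let $A_1,A_2,\dots$ be i.i.d.\ copies of $(b+\varepsilon_t^2)^{1/2}$, and let $\alpha'>\alpha$. There is $c>0$ such that, for each $x\ge1$, some $n\ge0$ satisfies $\PP(A_1\cdots A_n\ge x)\ge cx^{-\alpha'}$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\alpha')$ with $\E A_1^\gamma>1$. If $\PP(A_1\cdots A_n>z)<z^{-\alpha'}$ for all $n\ge1$ and $z>1$, then $(\E A_1^\gamma)^n$ is bounded in $n$, a contradiction. So $\PP(A_1\cdots A_{n_0}>z_0)\ge z_0^{-\alpha'}$ for some $n_0$ and $z_0>1$. Using $\lceil\log x/\log z_0\rceil$ independent blocks of length $n_0$ gives the claim with $c=z_0^{-\alpha'}$.
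\end{proof}

The next lemma shows that enough extremes have a hidden state no larger than a constant times the volatility.

\begin{lemma}\label{L:storm}
For every $\beta>r\vee\alpha$ there are $K,C$ such that
\[
\E[Q_0^r;V_0>u]\le Cu^{\beta-r}\,\PP(V_0>u,\ Q_0\le K)\qquad\text{for all }u\ge1.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a moment bound.} Let $Q_{t,u}:=U_t/(V_t\vee u)$. By \eqref{vol}, $V_t\vee u$ is at least $\rho(V_{t-1}\vee u)$ and at least $|X_t|\vee u$. Hence (C3) gives
\begin{equation}\label{drift}
\E[Q_{t,u}^r\mid\F_{t-1},X_t]\le\kappa Q_{t-1,u}^r+Cu^{-r}\{1+(|X_t|\wedge u)^r\}.
\end{equation}
Put $T(u):=1+\E(V_0\wedge u)^r$. Iteration and stationarity give
\[
\E[Q_{0,u}^r;Q_{-n,u}\le n]\le\kappa^nn^r+Cu^{-r}T(u).
\]
Since $\PP(Q_{-n,u}\le n)\to1$, Fatou's lemma yields
\begin{equation}\label{mom}
\E[Q_0^r;V_0>u]\le Cu^{-r}T(u).
\end{equation}

\textbf{Step 2: a peak of the tail.} This step follows the idea of P\'olya peaks. Choose $\gamma\in(0,r)$ and $\alpha'>\alpha$ with $\alpha'-\gamma\le\beta-r$, and write $p(z)=\PP(V_0>z)$. Given $u$, choose $w\in[1,u]$ with
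\[
w^\gamma p(w)\ge\tfrac12\sup_{1\le z\le u}z^\gamma p(z)\ge\tfrac12p(1)>0.
\]
For $z\in[1,u]$ we then have
\[
T(z)\le2+\int_1^z rx^{r-1}p(x)\,dx\le Cz^{r-\gamma}w^\gamma p(w).
\]
Applying \eqref{mom} at the levels $w$ and $u$ gives
\begin{equation}\label{peak}
\E[Q_0^r\mid V_0>w]\le C,\qquad \E[Q_0^r;V_0>u]\le C(w/u)^\gamma p(w).
\end{equation}

\textbf{Step 3: growth from $w$ to $u$ by private noise.} Let $G$ be the distribution function of $|\varepsilon_t|$, and $G_t$ that of $|X_t|/\sigma_t$ given $\F_{t-1}$. Both are continuous and strictly increasing on $[0,\infty)$. Since $\varphi$ is symmetric and unimodal, $G_t\le G$. Thus
\[
\tilde\varepsilon_t:=G^{-1}\big(G_t(|X_t|/\sigma_t)\big)\le|X_t|/\sigma_t.
\]
This variable has distribution function $G$, is independent of $\F_{t-1}$, and is measurable with respect to $(\F_{t-1},X_t)$. The variables $A_t:=(b+\tilde\varepsilon_t^2)^{1/2}$ are therefore as in Lemma~\ref{L:prod}. Moreover, $V_t\ge A_tV_{t-1}$ by \eqref{vol} and $\sigma_t\ge V_{t-1}$. For a suitable $n$, the event
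\[
B:=\{V_0>w,\ A_1\cdots A_n\ge u/w\}\subseteq\{V_n>u\}
\]
has probability at least $c(w/u)^{\alpha'}p(w)$.

For $1\le t\le n$, $\PP(B\mid\F_t)$ depends only on $V_0,A_1,\dots,A_t$, so it is measurable with respect to $(\F_{t-1},X_t)$. Multiplying \eqref{drift} at level $1$ by it and taking expectations, we get
\[
\E[Q_{t,1}^r\mid B]\le\kappa\,\E[Q_{t-1,1}^r\mid B]+C.
\]
By independence and \eqref{peak}, $\E[Q_{0,1}^r\mid B]=\E[Q_0^r\mid V_0>w]\le C$. Hence $\E[Q_n^r\mid B]\le C$, uniformly in $n$. By Markov's inequality and stationarity, there is $K$, independent of $u$, with
\[
\PP(V_0>u,\ Q_0\le K)\ge\tfrac12\PP(B)\ge c(w/u)^{\alpha'}p(w).
\]
Compare this with \eqref{peak} and use $(u/w)^{\alpha'-\gamma}\le u^{\beta-r}$.
\end{proof}

We now analyse the calm stretch. The error bound must be relative, since the expected weight can be very small.

\begin{lemma}\label{L:calm}
Fix a stable experiment and $\lambda_1\in(\lambda,1)$. Write $k=k(V_0)$ and $\bar k=k+L$.
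\begin{itemize}
\item[(a)] For every $K$ there is $c>0$ such that $\E[\Omega_{\bar k}\mid\F_0]\ge c$ on $\{V_0\ge e,\ Q_0\le K\}$.
\item[(b)] For every $\epsilon>0$ there are $v_\epsilon,C_\epsilon$ such that, on $\{V_0\ge v_\epsilon\}$, both $|\E[\Omega_{\bar k}(R-\psi)\mid\F_0]|$ and $|\E[\Omega_k-\Omega_{\bar k}\mid\F_0]|$ are at most
\[
\epsilon\,\E[\Omega_{\bar k}\mid\F_0]+C_\epsilon\lambda_1^{rk}U_0^r.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Change of measure.} Condition on $\F_0$, so that $k$ is fixed. Let $\E^\pi$ refer to the continuation in which $X_j$ is drawn from $\tilde\pi_j$ for $j\le\bar k$. Along this path, evaluate $\mu_j,\sigma_j,V_j$ by the same functions of the past as in the observed system. The observed treatment density is everywhere positive, so this law is absolutely continuous with respect to the observed one. In particular, \eqref{vol} and (C2) remain valid. The transitions of $(S,Y)$ given $X$ are the same under both laws. Hence, for bounded $\F_j$-measurable $\xi$,
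\[
\E[\Omega_j\xi\mid\F_0]=\E^\pi[\Lambda_j\xi],\qquad
\Lambda_j:=\prod_{i\le j}\ell_i,\qquad
\ell_i:=\frac{V_{i-1}}{\sigma_i}\,\frac{\varphi((X_i-\mu_i)/\sigma_i)}{\varphi(0)}.
\]
The doses are bounded and $U\ge1$. So (C1) and (C2) give
\begin{equation}\label{ell}
1\ge\ell_i\ge\frac{\varphi(CQ_{i-1})}{\varphi(0)(1+CQ_{i-1})}\ge1-C'Q_{i-1},
\end{equation}
and (C3) gives
\begin{equation}\label{drift2}
\E^\pi[U_j^r\mid\F_{j-1}]\le\lambda^rU_{j-1}^r+C_0.
\end{equation}

\textbf{Part (a).} We have $V_j\ge\rho^jV_0\ge\rho^{j-k}$. If $Q_0\le K$, then \eqref{drift2} gives
\[
\E^\pi Q_j^r\le K^r\kappa^j+C\rho^{r(k-j)},\qquad 0\le j<\bar k.
\]
Thus $\E^\pi(\sum_{j<\bar k}Q_j)^r\le C$, by Minkowski's inequality if $r\ge1$ and by subadditivity if $r<1$. With probability at least $\frac12$, the sum is at most a constant $C_1$. On that event, \eqref{ell} and the positivity of $\varphi$ give $\log\ell_i\ge-C_2Q_{i-1}$ for all $i$. Hence $\Lambda_{\bar k}\ge e^{-C_1C_2}$ there.

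\textbf{Part (b): the weighted state returns from the extreme.} Put $q_j:=\E^\pi\Lambda_j$ and $D_j:=\E^\pi[\Lambda_jU_j^r]\ge q_j$. Since $V_j\ge\rho^L\log V_0$ for $j\le\bar k$, inequality \eqref{ell} gives
\[
1-\ell_j\le(C'Q_{j-1})^{r\wedge1}\le\tau U_{j-1}^r,\qquad \tau:=(C/\log V_0)^{r\wedge1}.
\]
Together with $\Lambda_j\le\Lambda_{j-1}$ and \eqref{drift2}, this yields
\begin{equation}\label{rec}
0\le q_{j-1}-q_j\le\tau D_{j-1},\qquad D_j\le\lambda^rD_{j-1}+C_0q_{j-1}.
\end{equation}
Let $C_3:=C_0/(1-\lambda_1^r)$, and take $V_0$ so large that $C_3\tau\le\lambda_1^r-\lambda^r$. Then
\[
D_j-C_3q_j\le(\lambda^r+C_3\tau)D_{j-1}-(C_3-C_0)q_{j-1}\le\lambda_1^r(D_{j-1}-C_3q_{j-1}).
\]
By induction,
\begin{equation}\label{tight}
D_j\le C_3q_j+\lambda_1^{rj}U_0^r,\qquad j\le\bar k.
\end{equation}

\textbf{Part (b): the last steps are randomized.} Stability and $|\psi_m-\psi|\le1$ imply
\[
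\epsilon_m:=\sup_s\frac{|\psi_m(s)-\psi|}{U(s)^r}\longrightarrow0.
\]
Fix $m$, take $V_0$ so large that $k\ge m$, and put $i=k-m$. Since $\E^\pi[R\mid\F_i]=\psi_m(S_i)$, we have $|\E^\pi[\Lambda_i(R-\psi)]|\le\epsilon_mD_i$. By \eqref{rec}, $D_j\le(1+C_0)D_{j-1}$, and therefore $q_i-q_{\bar k}\le\tau C(m)D_i$ for a constant $C(m)$.

Put $\epsilon':=\epsilon_m+\tau C(m)$. As $\Lambda_{\bar k}\le\Lambda_k\le\Lambda_i$, both quantities in (b) are at most $\epsilon'D_i$. By \eqref{tight},
\[
D_i\le C_3q_{\bar k}+C_3\epsilon'D_i+\lambda_1^{r(k-m)}U_0^r.
\]
Choose first $m$ and then $v_\epsilon$ so that $2C_3\epsilon'\le\epsilon\wedge1$ on $\{V_0\ge v_\epsilon\}$. Then $D_i\le2C_3q_{\bar k}+2\lambda_1^{r(k-m)}U_0^r$, and (b) follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:id}, Proposition~\ref{prop:par} and Corollary~\ref{cor}}\label{S:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
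By (C4), we can choose $\lambda_1>\lambda$ and $\beta>r\vee\alpha$ with $\lambda_1^r<\rho^\beta$. Since $\rho^{k(v)+1}<(\log v)/v$, we have $\lambda_1^{rk(v)}=o(v^{-\beta})$. Now use $U_0=Q_0V_0$, then Lemma~\ref{L:storm}, and then Lemma~\ref{L:calm}(a):
\begin{align*}
\E[\lambda_1^{rk}U_0^r;V_0>u]
&\le o(u^{r-\beta})\,\E[Q_0^r;V_0>u]\\
&\le o(1)\,\PP(V_0>u,\ Q_0\le K)\le o(1)\,\E[\Omega_{k+L};V_0>u].
\end{align*}
The last expectation lies in $(0,1]$, because $0<\Lambda_{k+L}\le1$. Integrate Lemma~\ref{L:calm}(b) over $\{V_0>u\}$ and divide by this expectation. Letting $u\to\infty$ and then $\epsilon\to0$ proves \eqref{formula}. The same argument gives
\begin{equation}\label{ratio}
\frac{\E[\Omega_{k+L};V_0>u]}{\E[\Omega_k;V_0>u]}\longrightarrow1.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:par}]
The density of $X_1$ given $\F_0$ is at most $\varphi(0)/V_0$, so $V_0\varpi_0\le\varphi(0)$. For the reverse bound, take $L=1$, $R=1$, and $\pi_0=\pi_1$ uniform on $[-\frac12,\frac12]$. This experiment is stable, and
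\[
\E[\Omega_{k+1};V_0>u]=\E[\Omega_kV_k\varpi_k;V_0>u]/\varphi(0).
\]
By \eqref{ratio}, for each $\epsilon\in(0,1)$ and all large $u$, the event
\[
\{V_0>u,\ \ |X_1|,\dots,|X_k|\le\tfrac12,\ \ V_k\varpi_k>(1-\epsilon)\varphi(0)\}
\]
has positive probability. Since $k$ takes countably many values, stationarity gives $\esssup V_0\varpi_0=\varphi(0)$.

Now assume \eqref{garch}, and let $V_t(b')$ be the filter with coefficient $b'$. For $b'\le b$ we have $V_0(b')\varpi_0\le\varphi(0)$. Let $b'>b$. On the event above, for large $u$,
\[
V_k^2\le b^kV_0^2+(1-b)^{-1}\le2b^kV_0^2,\qquad V_k(b')^2\ge(b')^kV_0^2.
\]
Hence $V_k(b')\varpi_k\ge c(b'/b)^{k/2}$ there. Since $k\to\infty$ as $u\to\infty$, the variable $V_0(b')\varpi_0$ is not essentially bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Proposition~\ref{prop:par}, the right side of \eqref{formula} is a functional of the observed law. After an ergodic baseline, $R$ may be any indicator, which gives the joint law under each policy. Finally, take independent uniform doses on $[-M,M]$. The conditional law of $(Y_1,\dots,Y_L)$ given the doses is then the law under those fixed doses, for almost every point of $[-M,M]^L$. The bound $M$ is arbitrary.
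\end{proof}

\section{Proof of Theorem~\ref{thm:no}}\label{S:no}

We construct a pair of systems for arbitrary $\lambda\in(0,1)$ and $\delta,H>0$. The same pair is used in Supplement~\ref{S:rate}.

\textbf{Construction.} Let $\zeta_t$ be i.i.d.\ fair signs and $\xi_t$ i.i.d.\ uniform on $[0,1]$, independent of each other and of $(\varepsilon_t)$. Take $\eta_t=(\zeta_{t+1},\xi_t)$ and $S_t=(N_t,\zeta_{t+1})$, where $N_t=(\lambda N_{t-1})\vee|X_t|$. Put
\[
g_t=(\delta-N_{t-1})_+,\qquad \sigma_t^2=1+V_{t-1}^2,\qquad
\bar\mu_t=(a\sigma_t^2g_t)\wedge H,\qquad \mu_t=\zeta_t\bar\mu_t.
\]
With $\chi(x)=(1-|x|/2)_+$ and $\theta\in\{0,1\}$, define
\begin{equation}\label{Ydef}
Y_t=\mathbf 1\Big\{\xi_t\le\tfrac12+\tfrac\theta8\,\chi(X_t)\big(\tanh(g_tX_t)-\zeta_t\big)\Big\}.
\end{equation}
Assumptions (C1)--(C3) hold for every $r$, with $U(N,\zeta)^r=1+N^r$.

\textbf{Stationarity.} The pair $(V_t,N_t)$ is a Feller chain that does not depend on $\theta$. By the triangle inequality,
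\begin{equation}\label{Vup}
V_t\le(b+\varepsilon_t^2)^{1/2}\sigma_t+H.
\end{equation}
Choose $\gamma\in(0,1]$ with $\E(b+\varepsilon_t^2)^{\gamma/2}<1$. From a fixed starting point, \eqref{Vup} shows that $\E V_t^\gamma$ is bounded in $t$. So is $\E N_t^\gamma$, since $|X_t|\le V_t$. The Krylov--Bogoliubov theorem gives a stationary version. In it, \eqref{garch} holds and $N_t=\sup_{j\ge0}\lambda^j|X_{t-j}|$.

\textbf{Observed law.} Given $X_t$ and all values of $(X,Y,\zeta)$ before time $t$, Bayes' formula shows that $\zeta_t$ has mean $\tanh(\bar\mu_tX_t/(a\sigma_t^2))$. Later values of $\mathbf X$ depend on $\zeta_t$ only through $X_t$. Given the whole of $\mathbf X$, the $Y_t$ are thus independent Bernoulli variables with means
\begin{equation}\label{obs}
\tfrac12+\tfrac\theta8\,\chi(X_t)\Big\{\tanh(g_tX_t)-\tanh\Big(\frac{\bar\mu_tX_t}{a\sigma_t^2}\Big)\Big\}.
\end{equation}
This equals $\frac12$ unless $N_{t-1}<\delta$ and $a\delta\sigma_t^2>H$.

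\begin{proof}[Proof of Theorem~\ref{thm:no}]
Let $\pi_0$ be supported in $[-M,M]$, and take $\delta=2M$. Since $\lambda>\rho$, the inequality $N_{t-1}<\delta$ implies $V_{t-1}^2\le\delta^2/(1-b/\lambda^2)$. For $H$ large enough, \eqref{obs} is therefore always $\frac12$. This proves the first statement, and the second is clear for $\theta=0$.

Two copies of the state started with $N_0\le K$, and given the same doses and noise, coincide at step $m\ge1$ whenever $|X_m|\ge\lambda^mK$. Hence every baseline is ergodic. In equilibrium under $\pi_0$ we have $N_0\le M$, so $g_1\ge M$. An imposed dose is independent of $\zeta_1$. For $\theta=1$, the mean of $Y_1$ is thus
\[
\tfrac12+\tfrac18\E[\chi(X_1)\tanh(g_1X_1)].
\]
This exceeds $\frac12$ for doses in $(0,1]$ and is below $\frac12$ for doses in $[-1,0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{S:rate}

Constants now depend only on $a,b,\lambda,H$. Fix $\epsilon\in(0,1)$ and let $n$ be large.

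\subsection*{Lower bound}

Take $\log(1/\delta)=(1+\epsilon)\frac23\sqrt{2\Delta\log n}$ in the construction of Supplement~\ref{S:no}. With the metric $|N-N'|+|\zeta-\zeta'|$ and $s_*=(0,1)$, both systems belong to $\mathcal P$. At rest $N=0$, so their targets differ by $\tanh(\delta)/16$. By \eqref{obs}, the total variation distance between the laws of the two samples is at most $n\PP(B)$, where
\[
B:=\{N_0<\delta,\ V_0^2\ge c/\delta\}.
\]

On $B$ we have $|X_{-i}|<\delta\lambda^{-i}$ for all $i\ge0$. Hence
\[
b^jV_{-j}^2=V_0^2-\sum_{i<j}b^iX_{-i}^2\ge c/\delta-C\delta^2e^{2\Delta j}.
\]
There is thus an integer $k=\frac{3}{2\Delta}\log(1/\delta)+O(1)$ such that, on $B$, $V_{-j}\ge c\delta^{-1/2}\rho^{-j}$ for all $0\le j\le k$. When this bound holds at time $-j-1$,
\[
\PP(|X_{-j}|<\delta\lambda^{-j}\mid\F_{-j-1})\le C\delta^{3/2}e^{\Delta j}\le Ce^{-\Delta(k-j)}.
\]
Conditioning successively for $j=0,\dots,k-1$ gives
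\[
\PP(B)\le\exp\{-\Delta k^2/2+Ck\}=n^{-(1+\epsilon)^2+o(1)}.
\]
The total variation distance tends to zero. By Le Cam's two-point argument, every estimator has risk at least $c\delta$ in one of the two systems.

\subsection*{Upper bound}

Take $\log(1/\delta)=(1-\epsilon)\frac23\sqrt{2\Delta\log n}$, with $k,v$ as in Definition~\ref{def:est}. Then
\begin{equation}\label{scales}
v\lambda^k=\delta,\qquad v\rho^k\ge\delta^{-1/2},\qquad \log v=O(k).
\end{equation}
We show that $\E|\hat\psi_\delta-\psi|\le Ck\delta$ throughout $\mathcal P$.

\textbf{Step 1: preliminaries.} Inequality \eqref{Vup} holds throughout $\mathcal P$, with $\sigma_t\le V_{t-1}+H$. Iterating it as in Step~1 of Lemma~\ref{L:storm} gives $\E V_0^\gamma\le C$, with $\gamma$ as in Supplement~\ref{S:no}. We may therefore work on the $\F_0$-measurable event $\{V_0\le\rho^{-n/4}\}$, whose complement has probability $o(\delta)$. On it, $0\le V_t^2-\tilde V_t^2\le1$ for $t\ge n/4$. At those times $\tilde V_t$ satisfies the same recursion as $V_t$, and the same bounds with larger constants. We write $V_t$ for $\tilde V_t$ from now on.

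Shift a candidate time to $0$. If $V_0\in[v,2v]$ and $|X_i|\le v\lambda^i$ for $1\le i\le j$, then $\lambda<\rho$ gives
\begin{equation}\label{Vsize}
V_j\asymp v\rho^j.
\end{equation}

\textbf{Step 2: bias.} Condition on $\F_0$ and on values $X_1,\dots,X_k$ for which time $0$ is selected. Let $\E^x$ refer to the continuation from $\F_0$ in which these doses are imposed. By Bayes' formula,
\[
\E[Y_k\mid\F_0,X_1,\dots,X_k]=\frac{\E^x[\Lambda_kY_k]}{\E^x\Lambda_k},\qquad \Lambda_j:=\prod_{i\le j}\ell_i,
\]
where $\ell_j$ is now the ratio of the $N(\mu_j,a\sigma_j^2)$ and $N(0,aV_{j-1}^2)$ densities at $X_j$. Under $\E^x$, the second density is a constant and $\ell_j$ is $\F_{j-1}$-measurable. By the bounds defining $\mathcal P$ and \eqref{Vsize},
\[
|\log\ell_j|\le e_j:=C\,\frac{1+v\lambda^j}{(v\rho^j)^2}.
\]
From \eqref{scales} we obtain
\[
\sum_{j\le k}e_j\le C\sum_{j\le k}\frac1{v\rho^j}\le C\sqrt\delta,\qquad
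\sum_{j\le k}e_j\lambda^{k-j}\le C\sum_{j\le k}(\lambda^{k-j}+\delta)\,\delta\rho^{2(k-j)}\le C\delta.
\]
In particular, $\Lambda_j\asymp1$ and $|\Lambda_j-\Lambda_{j-1}|\le Ce_j$.

By contraction and stationarity,
\[
\dist(S_0,s_*)\le\sum_{i\ge0}\lambda^i(|X_{-i}|+H)\le Cv,
\]
because $|X_{-i}|\le Cv\rho^{-i}$. Hence $\dist(S_j,s_*)\le C(1+kv\lambda^j)$ for $0\le j<k$. Compare the system from time $j$ onwards with a copy at rest that shares its future noise. At time $k-1$ the two are within $C(\lambda^{k-j}+k\delta)$ of each other. Since $|X_k-1|\le\delta$, the variables $M_j:=\E^x[Y_k\mid\F_j]$ satisfy
\[
|M_j-\psi|\le C(\lambda^{k-j}+k\delta),\qquad 0\le j<k.
\]
Telescoping gives
\[
\E^x[\Lambda_k(Y_k-\psi)]=M_0-\psi+\sum_{j=1}^k\E^x[(\Lambda_j-\Lambda_{j-1})(M_{j-1}-\psi)].
\]
As $\lambda^k\le\delta$, the preceding bounds show that
\begin{equation}\label{bias}
\big|\E[Y_k\mid\F_0,X_1,\dots,X_k]-\psi\big|\le Ck\delta\quad\text{whenever time $0$ is selected.}
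\end{equation}

\textbf{Step 3: probability of selection.} Given $\F_{t-1}$, the following event has probability at least a constant $c>0$:
\begin{itemize}
\item $V_t\le\frac{1+\rho}2V_{t-1}$, in the case $V_{t-1}>2v$;
\item $V_t\in[w,2w]$ with $w=v\wedge(2+2V_{t-1})$, in the case $V_{t-1}\le2v$.
\end{itemize}
Indeed, each event occurs when $|X_t|$ falls in a certain interval of length at least $c(1+V_{t-1})$ inside $[0,C(1+V_{t-1})]$. In the second case this uses $w\asymp1+V_{t-1}$ and $V_{t-1}\le2w$. Moreover, $|\mu_t|\le H$ and $\sigma_t\asymp1+V_{t-1}$.

There is therefore an integer $J=O(k)$ such that, on $\{V_{-J}\le\delta^{-1/\gamma}\}$, we have $V_0\in[v,2v]$ with conditional probability at least $c^J$. By \eqref{Vsize}, the $j$th subsequent value of $\mathbf X$ falls in its window with conditional probability at least $ce^{-\Delta j}$, provided the earlier ones did. On $\{V_{-J}\le\delta^{-1/\gamma}\}$, the probability of selection given $\F_{-J}$ is thus at least
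\[
p:=\exp\{-\Delta k^2/2-Ck\}=n^{-(1-\epsilon)^2+o(1)}.
\]

\textbf{Step 4: averaging.} Let $t_1<\dots<t_{n'}$ be the candidate times, so that $n'\asymp n/k^2$. For large $n$, their spacing $k^2$ exceeds $J+k$. Let $I_i$ indicate that $t_i$ is selected, and put
\[
p_i=\E[I_i\mid\F_{t_i-J}],\qquad B_i=\{V_{t_i-J}\le\delta^{-1/\gamma}\}.
\]
Since $\PP(B_i^c)\le C\delta$, at least half of the $B_i$ occur, except with probability $C\delta$. The sum $\sum_i\mathbf 1_{B_i}(I_ip/p_i-p)$ is a martingale with variance at most $n'p$, and $p/p_i\le1$ on $B_i$. Chebyshev's inequality gives
\[
\PP\Big(\sum_iI_i<n'p/4\Big)\le C\delta+\frac{16}{n'p}.
\]
Here $n'p$ grows like a positive power of $n$, while $1/\delta=n^{o(1)}$. So at least $n_*:=\lceil\delta^{-2}\rceil$ times are selected, except with probability $C\delta$.

Let $m_i:=\E[I_iY_{t_i+k}\mid\F_{t_i-J}]/p_i$. By \eqref{bias}, $|m_i-\psi|\le Ck\delta$. The sum
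\[
\sum_i\mathbf 1\{I_1+\dots+I_{i-1}<n_*\}\,I_i\,(Y_{t_i+k}-m_i)
\]
is a martingale with second moment at most $n_*$. Therefore
\[
\E|\hat\psi_\delta-\psi|\le n_*^{-1/2}+Ck\delta+C\delta\le Ck\delta.
\]
Since $\epsilon$ is arbitrary in both bounds, Theorem~\ref{thm:rate} follows, with $\epsilon$ tending to zero slowly in the choice of $\delta_n$. \qed

\subsection*{The bound without confounding}

In the construction of Supplement~\ref{S:no}, set $\mu_t=0$ and delete $\zeta_t$ from \eqref{Ydef}. The two systems are then unconfounded members of $\mathcal P$, and their targets still differ by $\tanh(\delta)/16$. Their samples agree unless $N_{t-1}<\delta$ for some $t\le n$. With $k=\lfloor\log(1/\delta)/\log(1/\lambda)\rfloor$ and $\sigma_t\ge1$,
\[
\PP(N_0<\delta)\le\prod_{j<k}C\delta\lambda^{-j}\le\exp\Big\{-\frac{\log^2(1/\delta)}{2\log(1/\lambda)}+C\log(1/\delta)\Big\}.
\]
The two-point argument with $\log(1/\delta)=(1+\epsilon)\sqrt{2\log(1/\lambda)\log n}$ gives the bound stated after Theorem~\ref{thm:rate}.

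\end{document}
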